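# A direct proof of convergence for approximate Gauss-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gratton, Lawless and Nichols proved that the Gauss-Newton method remains locally convergent when the Jacobian is approximated and the inner linear problem is solved inexactly, provided that the approximate Jacobian has full rank at the solution and the two errors together satisfy an explicit bound. Their proof rewrites the iteration as an inexact Newton method and then cites the convergence theorem for such methods. Here we give a short proof that needs neither step. When the error is multiplied by the matrix of the inner normal equations, their bound is exactly what the triangle inequality requires for a contraction. The same inequality gives their estimates of the rate of convergence, under the same Lipschitz, small-residual and tolerance conditions and with the same constants. Two examples show that the contraction factor is sharp and that the direct argument applies to a nonsmooth problem for which the inexact Newton argument fails.

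**Keywords** Nonlinear least squares problems; truncated and perturbed Gauss-Newton methods; local convergence

## 1 Introduction

We are concerned with the nonlinear least squares problem

$$\min_x \phi(x)=\tfrac12\|f(x)\|^2, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^m$ and $\|\cdot\|$ denotes the Euclidean norm or the matrix norm it induces. In variational data assimilation, problem (1) is so large that an exact Gauss-Newton step cannot be afforded [3]. The inner iteration is stopped early ('truncation') and a cheaper matrix is used in place of the Jacobian ('perturbation').

The local theory for these approximations is due to Gratton, Lawless and Nichols [8]. Their main result, [8, Theorem 8], gives a condition for convergence when both approximations are made, and it contains their Theorems 4–6. A second result, [8, Theorem 13], estimates the rate of convergence under more restrictive hypotheses, and it contains their Theorems 9, 11 and 12. The first is obtained from the inexact Newton theory of Dembo, Eisenstat and Steihaug [4], using techniques of Cătinaş [1]. The second builds on the proof given by Dennis and Schnabel [5] for the exact method.

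Here we prove both results in full from one elementary inequality, without appeal to any earlier convergence theorem. The simplification comes from the choice of norm. Inexact Newton theory weights the error by the derivative of the equation being solved. We weight it by the matrix that appears in the inner problem, and no comparison with a Newton step is then needed.

In the next section we define the algorithms and review earlier work. The main theorem is proved in Section 3, where the proof is also compared with existing ones. Rates of convergence are derived in Section 4. The remaining sections contain the examples and the conclusions.

## 2 Approximate Gauss-Newton Algorithms

We first fix the notation and assumptions, which are those of [8], and then recall the existing theory.

### 2.1 Statement of the algorithms

Unless stated otherwise, $f$ is twice continuously differentiable with Jacobian $J$, and the approximate Jacobian $\tilde J(x)\in\mathbb R^{m\times n}$ is continuously differentiable. We write

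$$F=J^Tf,\qquad B=J^TJ,\qquad \tilde F=\tilde J^Tf,\qquad \tilde B=\tilde J^T\tilde J. \tag{2}$$

Thus $F=\nabla\phi$ and $F'=B+Q$, where $Q=\sum_i f_i\nabla^2f_i$. The derivative $\tilde F'$ is the matrix denoted by $\tilde J^TJ+\tilde Q$ in [8]. Where the matrices have full rank, we put $J^+=B^{-1}J^T$ and $\tilde J^+=\tilde B^{-1}\tilde J^T$.

**Truncated Perturbed Gauss-Newton Algorithm (TPGN)**

Step 0: Take a starting point $x_0\in\mathbb R^n$.

Step 1: For $k=0,1,\ldots$:

- Step 1.1: Given a tolerance $\beta_k\ge0$, compute any $s_k$ for which
$$\tilde B(x_k)s_k=-\tilde F(x_k)+r_k,\qquad \|r_k\|\le\beta_k\|\tilde F(x_k)\|. \tag{3}$$
- Step 1.2: Put $x_{k+1}=x_k+s_k$. □

The truncated method (TGN) is the case $\tilde J=J$, and the perturbed method (PGN) is the case $\beta_k=0$. Both choices together give the exact method (GN).

We use two pairs of assumptions:

**A1.** $F(x^*)=0$ for some $x^*\in\mathbb R^n$;

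**A2.** $J(x^*)$ has rank $n$;

**A1′.** $\tilde F(\tilde x^*)=0$ for some $\tilde x^*\in\mathbb R^n$;

**A2′.** $\tilde J(\tilde x^*)$ has rank $n$.

### 2.2 Earlier convergence theory

The proof of [8, Theorem 8] rests on the following result. We recall it only for comparison.

**Theorem 1** [4] *Let $G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $G(z)=0$ and $G'(z)$ nonsingular, and let $0\le\hat\eta<t<1$. If $x_0$ is close enough to $z$ and*

$$\|G(x_k)+G'(x_k)(x_{k+1}-x_k)\|\le\hat\eta\,\|G(x_k)\|,\qquad k=0,1,\ldots, \tag{4}$$

*then $x_k\to z$, and the error measured in the norm $\|G'(z)\,\cdot\,\|$ decreases at each step by at least the factor $t$.*

The arguments closest to ours are those of Morini [10] and of Ferreira, Gonçalves and Oliveira [7]. They also estimate the error of an iteration with an approximate matrix directly, and we follow them in this. Their hypotheses differ from those of [8]: they bound products in which the inverse of the approximate matrix stands on the left, and the tolerance is multiplied by a condition number. The use of a weighted norm to avoid such a factor comes from [4]. A recent local convergence lemma for the truncated method appears in [12, Lemma B.19]; we have not compared its proof with ours.

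## 3 Convergence of Approximate Gauss-Newton Methods I

We now derive an inequality for a single step and use it to prove the main theorem.

### 3.1 The error after one step

Let $H$ and $M$ be any $n\times n$ matrices and let $e\in\mathbb R^n$. Suppose that $Hs=-g+r$ with $\|r\|\le\beta\|g\|$, and put $d=g-MHe$. Then

$$H(e+s)=(I-M)He-d+r,\qquad \|r\|\le\beta\big(\|M\|\,\|He\|+\|d\|\big), \tag{5}$$

and so, by the triangle inequality,

$$\|H(e+s)\|\le\big(\|I-M\|+\beta\|M\|\big)\|He\|+(1+\beta)\|d\|. \tag{6}$$

The two theories developed in [8] correspond to two choices of $M$ in (6).

### 3.2 Convergence of the Truncated Perturbed Gauss-Newton method (I)

Under **A2′** the matrix $\tilde B(\tilde x^*)$ is nonsingular, so $\|y\|_*=\|\tilde B(\tilde x^*)y\|$ defines a norm.

**Theorem 2** *Let **A1′** and **A2′** hold and let $0\le\hat\beta<t<1$. There is an $\varepsilon>0$ with the following property. If $\|x_0-\tilde x^*\|\le\varepsilon$ and the tolerances in the TPGN method satisfy*

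$$\|I-M_k\|+\beta_k\|M_k\|\le\hat\beta,\qquad M_k=\tilde F'(x_k)\tilde B(x_k)^{-1},\qquad k=0,1,\ldots, \tag{7}$$

*then each $\tilde B(x_k)$ is nonsingular, the iterates converge to $\tilde x^*$, and*

$$\|x_{k+1}-\tilde x^*\|_*\le t\,\|x_k-\tilde x^*\|_*. \tag{8}$$

**Proof of Theorem 2:** Put $\delta=(t-\hat\beta)/4$ and $e_k=x_k-\tilde x^*$. Since $\tilde B$ and $\tilde F'$ are continuous and $\tilde F(\tilde x^*)=0$, there is a $\|\cdot\|_*$-ball $\mathcal U$ centred at $\tilde x^*$ such that, for all $x\in\mathcal U$ and $y\in\mathbb R^n$,

$$(1-\delta)\|y\|_*\le\|\tilde B(x)y\|\le(1+\delta)\|y\|_*, \tag{9}$$

$$\|\tilde F(x)-\tilde F'(x)(x-\tilde x^*)\|\le\delta\|x-\tilde x^*\|_*. \tag{10}$$

Let $x_k\in\mathcal U$. Then $\tilde B(x_k)$ is nonsingular by (9). Also $\beta_k<1$ by (7), because $\|I-M_k\|+\|M_k\|\ge1$. We apply (6) to the step (3) with $H=\tilde B(x_k)$, $M=M_k$ and $e=e_k$, so that $d=\tilde F(x_k)-\tilde F'(x_k)e_k$. This gives

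$$(1-\delta)\|e_{k+1}\|_*\le\|\tilde B(x_k)e_{k+1}\|\le\big(\hat\beta(1+\delta)+2\delta\big)\|e_k\|_*\le(t-\delta)\|e_k\|_*.$$

As $t-\delta\le t(1-\delta)$, inequality (8) holds and $x_{k+1}\in\mathcal U$. The theorem follows by induction, for any $\varepsilon$ small enough to ensure that $x_0\in\mathcal U$. □

Solving (7) for $\beta_k$ gives precisely condition (34) of [8], so Theorem 2 contains [8, Theorem 8]. The nonsingularity of $\tilde F'(\tilde x^*)$, which is assumed there, has not been used.

The statement in [8] asserts only convergence, but its proof also gives the factor $t$ in the norm $\|\tilde F'(\tilde x^*)\,\cdot\,\|$. This too can be read from (5). Multiplying by $M_k$, which commutes with $I-M_k$ and has norm at most $2$, we obtain

$$\|\tilde F'(x_k)e_{k+1}\|\le\hat\beta\,\|\tilde F'(x_k)e_k\|+4\|d\|.$$

When $\tilde F'(\tilde x^*)$ is nonsingular, the argument above then applies in that norm, with $\tilde F'$ in place of $\tilde B$ in (9) and $\delta/2$ in place of $\delta$ in (10).

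### 3.3 Convergence of the exact, truncated and perturbed methods (I)

The other three methods are special cases.

1. *TGN.* If $\tilde J=J$, then $M_k=I+Q(x_k)B(x_k)^{-1}$. With $q_k=\|Q(x_k)B(x_k)^{-1}\|$, condition (7) holds whenever $0\le\beta_k\le(\hat\beta-q_k)/(1+q_k)$. This gives [8, Theorem 5].

2. *PGN.* If $\beta_k=0$, then (7) reads $\|I-M_k\|\le\hat\beta$. This gives [8, Theorem 6], where the starting point is understood to be near $\tilde x^*$.

3. *GN.* If both hold, then (7) reads $q_k\le\hat\beta$. This gives [8, Theorem 4].

### 3.4 Comparison with the inexact Newton approach

The proof in [8] has two stages. The Newton residual of the TPGN step is computed and shown to satisfy (4), and then Theorem 1 is invoked. We know of two standard ways to supply the second stage.

The original proof [4] controls the variation of $G'$, the variation of $(G')^{-1}$ and the Taylor remainder. It combines these through a factorization of the new error and a separate estimate of $\|G(x_k)\|$. The alternative, outlined in [11, Section 7.1], follows the values $\|G(x_k)\|$. It needs a bound on the step through $(G')^{-1}$ and an expansion of $G$ at the new iterate. To be made complete, it also needs an argument that keeps the iterates near $z$ and passes from small values of $G$ to small errors.

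The proof of Theorem 2 omits the first stage. It does not invert $\tilde F'$, estimate the step, or evaluate any function at the new iterate, and the iterates stay in $\mathcal U$ automatically. Nor has the work been moved elsewhere. With $H=G'(x_k)$, $M=I$ and the norm $\|G'(z)\,\cdot\,\|$, the same lines prove Theorem 1. The complete proof therefore costs no more than this short proof of the second stage alone.

The direct argument also uses less smoothness, since $\tilde F'$ enters only through (10).

**Theorem 3** *Drop the differentiability assumptions on $f$ and $\tilde J$. Let **A1′** and **A2′** hold, let $\tilde J$ be continuous at $\tilde x^*$, and let $A(x)$ be $n\times n$ matrices such that*

$$\tilde F(x)-A(x)(x-\tilde x^*)=o(\|x-\tilde x^*\|)\quad\text{as }x\to\tilde x^*. \tag{11}$$

*Then Theorem 2 holds with $A$ in place of $\tilde F'$.*

**Proof of Theorem 3:** Continuity of $\tilde J$ at $\tilde x^*$ gives (9), and (11) gives (10) with $A$ in place of $\tilde F'$. The rest of the proof of Theorem 2 is unchanged. □

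Condition (11) is the one familiar from semismooth Newton methods [2]. In Section 5.2 we show that Theorem 1 has no corresponding extension.

## 4 Convergence of Approximate Gauss-Newton Methods II

We next take $M=I$ in (6) and obtain the rates of convergence.

### 4.1 Convergence of the Truncated Perturbed Gauss-Newton method (II)

The hypotheses on $f$ in the following theorem are those of [5, Theorem 10.2.1].

**Theorem 4** *Let **A1** and **A2** hold and let $\lambda$ be the least eigenvalue of $B(x^*)$. Suppose that, on an open convex set $\mathcal D$ containing $x^*$, the Jacobian $J$ has Lipschitz constant $\gamma$ and*

$$\|J(x)\|\le\alpha,\qquad \|J(x)^Tf(x^*)\|\le\sigma\|x-x^*\|,\qquad\text{where } 0\le\sigma<\lambda.$$

*Let $c>1$ satisfy $c\sigma<\lambda$, and let*

$$0\le\eta_k\le\hat\eta<\frac{\lambda-c\sigma}{c(\sigma+\alpha^2)}. \tag{12}$$

*There is an $\varepsilon>0$ with the following property. If $\|x_0-x^*\|<\varepsilon$, and if at each TPGN iterate $x_k$ the matrix $\tilde J$ has rank $n$ and*

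$$\|B(J^+-\tilde J^+)f\|+\beta_k\|B\tilde B^{-1}\|\,\|\tilde F\|\le\eta_k\|F\|, \tag{13}$$

*then the iterates converge to $x^*$ and*

$$\|x_{k+1}-x^*\|\le\frac c\lambda\big(\sigma+\eta_k(\sigma+\alpha^2)\big)\|x_k-x^*\|+C\|x_k-x^*\|^2, \tag{14}$$

*where $C=c\alpha\gamma(1+\hat\eta)/(2\lambda)$.*

**Proof of Theorem 4:** By (12), the number $\kappa=(c/\lambda)(\sigma+\hat\eta(\sigma+\alpha^2))$ is less than one. Choose $\varepsilon$ so small that $\kappa+C\varepsilon<1$ and that $\|x-x^*\|<\varepsilon$ implies $x\in\mathcal D$ and $\|B(x)y\|\ge(\lambda/c)\|y\|$ for all $y$.

Put $e_k=x_k-x^*$ and suppose that $\|e_k\|<\varepsilon$. Functions written without an argument are evaluated at $x_k$. From (3) we have $s_k=-\tilde J^+f+\tilde B^{-1}r_k$, and so, as in [8],

$$Bs_k+F=B(J^+-\tilde J^+)f+B\tilde B^{-1}r_k.$$

By (13) this vector has norm at most $\eta_k\|F\|$. We may therefore apply (6) with $H=B$, $g=F$, $M=I$, $e=e_k$ and $\beta=\eta_k$. Here

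$$d=F-Be_k=J^Tf(x^*)+J^T\int_0^1\big(J(x^*+\tau e_k)-J\big)e_k\,d\tau,$$

so that $\|d\|\le\sigma\|e_k\|+\tfrac12\alpha\gamma\|e_k\|^2$. Hence

$$\frac\lambda c\|e_{k+1}\|\le\|Be_{k+1}\|\le\eta_k\alpha^2\|e_k\|+(1+\eta_k)\big(\sigma\|e_k\|+\tfrac12\alpha\gamma\|e_k\|^2\big),$$

which gives (14). In particular $\|e_{k+1}\|\le(\kappa+C\varepsilon)\|e_k\|$, and convergence follows by induction. □

Condition (13) is condition (58) of [8] with the denominator cleared, so Theorem 4 is [8, Theorem 13].

### 4.2 Convergence of the exact, truncated and perturbed methods (II)

If $\tilde J=J$, then (13) holds with $\eta_k=\beta_k$, and we recover [8, Theorem 11]. If $\beta_k=0$, we recover [8, Theorem 12]. Taking $\tilde J=J$ and $\beta_k=\hat\eta=0$ gives the theorem of Dennis and Schnabel, [8, Theorem 9], which is here a consequence of the proof and not an ingredient.

When $\sigma=0$, inequality (14) shows that the convergence is super-linear if $\eta_k\to0$. It is quadratic if $\eta_k=O(\|F(x_k)\|)$, since $\|F(x_k)\|=O(\|e_k\|)$.

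## 5 Examples

We illustrate the results of Section 3 with two problems that can be checked by hand.

### 5.1 Sharpness of the contraction factor

Let $n=m=1$, $f(x)=x$ and $\tilde J=1/\mu$, where $\mu>0$, and take $\beta_k=\beta$. Then $M_k=\mu$ and

$$x_{k+1}=(1-\mu)x_k+\mu^2r_k,\qquad |r_k|\le\beta|x_k|/\mu.$$

Choosing $r_k=\pm\beta x_k/\mu$, with the sign of $1-\mu$ (either sign if $\mu=1$), we obtain

$$|x_{k+1}|=\big(|1-\mu|+\beta\mu\big)|x_k|.$$

The factor is the left side of (7). Thus Theorem 2 cannot hold in general with $t<\hat\beta$, and convergence can fail if $\hat\beta=1$.

### 5.2 A problem for which the inexact Newton argument fails

Let $n=m=2$, $\tilde J=I$ and

$$f(u,v)=\big(u-\tfrac12|u|,\ v-\tfrac12|v|\big)^T.$$

Then $\tilde F=f$, $\tilde B=I$ and $\tilde x^*=0$. Let $A(x)$ be diagonal, with entry $1/2$ for a nonnegative component of $x$ and $3/2$ for a negative one. We have $\tilde F(x)=A(x)x$, so (11) holds, and $A=\tilde F'$ away from the axes.

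With $\beta_k=1/6$, the left side of (7) is at most $\frac12+\frac16\cdot\frac32=\frac34$. By Theorem 3, the TPGN method converges locally.

Rewriting the method as an inexact Newton method retains only the information that

$$\|\tilde F(x_k)+A(x_k)(x_{k+1}-x_k)\|=\|A(x_k)x_{k+1}\|\le\tfrac34\|A(x_k)x_k\|. \tag{15}$$

This is not enough for convergence. For any $\tau>0$, the points $p=\tau(-2,1)^T$ and $q=\tau(1,3)^T$ satisfy

$$\frac{\|A(p)q\|^2}{\|A(p)p\|^2}=\frac{18}{37},\qquad \frac{\|A(q)p\|^2}{\|A(q)q\|^2}=\frac12.$$

Both ratios are less than $9/16$, so the periodic sequence $p,q,p,q,\ldots$ satisfies (15), however close it is to the solution.

The need to restrict the forcing terms further for nonsmooth equations is known from the work of Martínez and Qi [9]. The example shows that the TPGN method escapes this restriction: it is the continuity of $\tilde B$ that matters, and the reduction to (4) discards it. For a different use of (4), in globally convergent methods, see [6].

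## 6 Conclusions

We have proved the local convergence theorems of [8] for the exact, truncated, perturbed and truncated perturbed Gauss-Newton methods from the single inequality (6). The choice $M=\tilde F'\tilde B^{-1}$ gives the main theorem, with a linear rate in the norm defined by $\tilde B(\tilde x^*)$. The choice $M=I$ gives the rate estimates under the conditions of [5] and the tolerance bounds of [8]. The first proof also covers nonsmooth problems that satisfy (11), provided the approximate Jacobian is continuous and of full rank at the solution and the tolerance condition (7) holds.
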